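# ON THE STRONGEST FIRST-ORDER NECESSARY CONDITION FOR METRIC SUBREGULARITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gfrerer identified the weakest sufficient condition for metric subregularity that is invariant under $C^1$ perturbations with vanishing value and derivative. We study the strongest necessary condition with the same invariance. It holds precisely when some perturbation of this kind makes the multifunction subregular. For one continuous inequality or equation in two variables, we show that this condition is complete analytic and that every invariant Borel necessary condition can be strictly improved. The functions used in the proof are Lipschitz and everywhere differentiable. In contrast, for closed convex multifunctions between finite dimensional spaces the condition is equivalent to subregularity of the contingent derivative. For closed multifunctions between Banach spaces it is equivalent to an asymptotic error bound, provided that the graph is approximately convex, an interiority condition holds, and the domain space has a Lipschitz $C^1$ bump function. None of these three assumptions can be omitted.

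**Key words.** Metric subregularity, error bound, contingent derivative, smooth perturbation, complete analytic set

**AMS subject classifications.** 49J53, 90C31, 03E15, 46B20

## 1. Introduction

We consider a constraint written as an inclusion

$$0\in G(x) \tag{1.1}$$

with a multifunction $G:X\rightrightarrows Y$ between real Banach spaces. The model case is a system $g(x)\in C$ with a mapping $g:X\to Y$ and a closed set $C\subset Y$, which corresponds to $G=g-C$. We study (1.1) near one solution, which we place at the origin. Thus $(0,0)\in\operatorname{gph}G$ throughout, and all local properties refer to this point.

**Definition 1.1.** *$G$ is* (metrically) subregular *if there are $\kappa>0$ and a neighborhood $U$ of $0$ with*

$$\mathrm d(x,G^{-1}(0))\le\kappa\,\mathrm d(0,G(x)),\quad\forall x\in U. \tag{1.2}$$

This estimate, also known as a local error bound, serves as a constraint qualification and as a qualification condition in subdifferential calculus; see [11], [13]. It is a fragile property: the zero function on $\mathbb R$ is subregular, while $x\mapsto x^2$ is not. It therefore cannot be characterized by a calculus that ignores terms with vanishing value and derivative.

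We use two linear spaces of such terms. The space $\mathcal H_1$ consists of the $C^1$ mappings $h:X\to Y$ with $h(0)=0$ and $Dh(0)=0$. The larger space $\mathcal H_s$ consists of the continuous mappings $h$ with $h(0)=0$ that are strictly differentiable at $0$ with derivative zero. The latter means that, for every $\epsilon>0$, $h$ is $\epsilon$-Lipschitz on some neighborhood of $0$.

Gfrerer [6, Theorem 2.2], see also [7], introduced the critical limit set $\operatorname{Cr}G(0,0)$. He proved that, if $G$ has closed graph and $Y$ has an equivalent Fréchet smooth norm, then

$$(0,0)\notin\operatorname{Cr}G(0,0)\iff G+h\text{ is subregular for every }h\in\mathcal H_1. \tag{1.3}$$

Hence no weaker sufficient condition is invariant under $\mathcal H_1$.

The same report contains a necessary condition with this invariance. Let $CG:X\rightrightarrows Y$ be the contingent derivative at the origin, so that $v\in CG(u)$ means $t_k(u_k,v_k)\in\operatorname{gph}G$ for some $t_k\downarrow0$ and $(u_k,v_k)\to(u,v)$. If $X$ is finite dimensional and $G$ is subregular, then $CG$ is subregular [6, Proposition 1.3].

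We ask whether this necessary condition is also best possible and, if not, what should replace it. This amounts to changing "every" to "some" on the right side of (1.3).

**Definition 1.2.** *Let $\mathcal H$ be $\mathcal H_1$ or $\mathcal H_s$. We call $G$* $\mathcal H$-repairable *if $G+h$ is subregular for some $h\in\mathcal H$.*

Repairability is necessary for subregularity and is invariant under $\mathcal H$. It implies every other condition with these two properties. It is thus the strongest first-order necessary condition, and the problem is to express it in terms of $G$ alone.

**Example 1.3.** Let $g(x)=(x,0)$ for $x\in\mathbb R$ and $C=\{y\in\mathbb R^2\mid y_2\ge y_1^2\}$. Then $g-C$ is not subregular, although $g$ is linear. It is repaired by $h(x)=(0,x^2)$.

Now let $g(x_1,x_2)=(x_1,x_2,x_1)$ and $C=\{y\in\mathbb R^3\mid y_3\ge(y_1^2+y_2^2)^{1/2}\}$. For $t>0$ the point $t(1,s)$ has distance $t|s|$ from the solution set, and its residual is at most $ts^2/2$. So $G=g-C$ is not subregular. Since $C(G+h)=G$ for all $h\in\mathcal H_s$, it is not repairable either.

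In section 2 we show that repairability has no general description comparable to (1.3). For a single continuous constraint in two variables, both subregularity and Gfrerer's condition define Borel sets of functions. The repairable functions form a complete analytic set, which is not Borel (Theorem 2.3). The proof rests on a universality result: an arbitrary compact planar set containing the origin can be prescribed as the set in which the zero curve of a repaired Lipschitz constraint has to run (Theorem 2.2).

In section 3 we show that convexity changes the answer. For closed convex multifunctions in finite dimensions, subregularity of $CG$ is best possible (Corollary 3.4). The same holds for finite dimensional $C^1$ systems with closed convex $C$ (Corollary 3.5). It is not best possible for one convex inequality in Hilbert space. In Banach spaces, under approximate convexity and an interiority assumption, $\mathcal H_s$-repairability of a closed multifunction is equivalent to the condition in Definition 1.4 below (Theorem 3.2). The corresponding statement for $\mathcal H_1$ holds exactly when $X$ has a Lipschitz $C^1$ bump function (Proposition 3.6).

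We are not aware of an earlier treatment of this question. The radius theorems in [5], [8], which build on (1.3), measure perturbations that destroy subregularity. Higher-order sufficient conditions can be found in [2], [7], and [7] also contains second-order necessary conditions. The characterizations for convex multifunctions in [9], [19] use the solution set near the reference point and are not invariant under $\mathcal H_1$. Closest in spirit to section 3 is [3], where qualification conditions are restored for definable systems by constant shifts of the constraints. Such shifts change the value at the reference point and are not available here.

We write $\mathcal B_X$ for the closed unit ball and $a_+=\max\{a,0\}$. The product $X\times Y$ carries the sum norm. A bump function is a nonzero real function with bounded support. Finite dimensional spaces, Hilbert spaces and $c_0$ have Lipschitz $C^1$ bump functions, whereas $\ell_1$ has none [4].

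**Definition 1.4.** *$G$ is* asymptotically subregular *if there is $\kappa>0$ with the following property. For every $\epsilon>0$ there is $\delta>0$ such that for every $(x,y)\in\operatorname{gph}G$ with $\|x\|\le\delta$, some $(x',y')\in\operatorname{gph}G$ satisfies*

$$\|x'-x\|\le\kappa\|y\|+\epsilon\|x\|,\qquad \|y'\|\le\epsilon\|x\|. \tag{1.4}$$

**Proposition 1.5.**

1. *Asymptotic subregularity is implied by subregularity and is invariant under $\mathcal H_s$. In particular, it is implied by $\mathcal H_s$-repairability.*
2. *If $X$ is finite dimensional and $G$ is asymptotically subregular, then $CG$ is subregular.*

*Proof.* 1. If $G$ is subregular, (1.4) can be satisfied with $y'=0$. For the invariance, note that in (1.4) we may always assume $\|x'-x\|\le\|x\|$, because otherwise $(x',y')$ can be replaced by $(0,0)$. Then $h(x)$ and $h(x')$ are both $o(\|x\|)$ for $h\in\mathcal H_s$. Hence $(x',y'+h(x'))$ serves for the point $(x,y+h(x))$ of $\operatorname{gph}(G+h)$.

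2. We follow the argument of [6, Proposition 1.3]. Let $t_k(u_k,v_k)\in\operatorname{gph}G$ with $t_k\downarrow0$ and $(u_k,v_k)\to(u,v)$. By (1.4) there are $t_k(u_k',v_k')\in\operatorname{gph}G$ with $v_k'\to0$ and $\limsup_k\|u_k'-u\|\le\kappa\|v\|$. A cluster point $u'$ of $(u_k')$ satisfies $0\in CG(u')$ and $\|u'-u\|\le\kappa\|v\|$. □

Our obstructions to repairability will mostly come from the following observation.

**Lemma 1.6.** *Assume (1.2) and let $z\in G^{-1}(0)\cap\operatorname{int}U$. If the residual $r(x)=\mathrm d(0,G(x))$ is Lipschitz near $z$ with a constant $\ell<1/\kappa$, then $r$ vanishes near $z$.*

*Proof.* For $x$ close to $z$, the distance from $x$ to $G^{-1}(0)$ is determined by solutions close to $z$. Since $r$ vanishes at these, $r(x)\le\ell\,\mathrm d(x,G^{-1}(0))\le\ell\kappa\,r(x)$. □

## 2. First-order necessary conditions for a single constraint

In this section $X=\mathbb R^2$ with the Euclidean norm, $Y=\mathbb R$, and $C$ is either $\mathbb R_-$ or $\{0\}$. Thus $f-C$ represents the constraint $f(x)\le0$ or $f(x)=0$.

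**Definition 2.1.** *For $h\in\mathcal H_s$ we denote by $p_h$ the function defined near $0\in\mathbb R$ by the small solution of*

$$p_h(t)+h(t,p_h(t))=0.$$

To justify this, let $h$ be $\epsilon$-Lipschitz on a square $[-a,a]^2$, where $\epsilon\le1/4$. For $|t|\le a$ the mapping $s\mapsto-h(t,s)$ is a contraction of $[-a,a]$, and $p_h(t)$ is its fixed point. Clearly $p_h(0)=0$, and $p_h$ is $2\epsilon$-Lipschitz on $[-a,a]$.

**Theorem 2.2.** *To every compact set $\Omega\subset\mathbb R^2$ containing $0$ one can assign a function $f_\Omega:\mathbb R^2\to\mathbb R$ such that:*

1. *$f_\Omega$ is everywhere Fréchet differentiable and is Lipschitz with a constant independent of $\Omega$. Moreover, $f_\Omega(0)=0$ and $\nabla f_\Omega(0)=(0,1)$.*
2. *The mapping $\Omega\mapsto f_\Omega$ is continuous from the Hausdorff metric to the topology of uniform convergence.*
3. *For $h\in\mathcal H_s$, the multifunction $f_\Omega+h-C$ is subregular if and only if $(t,p_h(t))\in\Omega$ for all $t$ near $0$.*

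*Proof.* We modify the function $x\mapsto x_2$ outside $\Omega$ by inserting narrow, almost flat terraces.

Fix a $1$-periodic $C^\infty$ function $\tau:\mathbb R\to[-1,1]$ with $\tau(s)=-s$ for $|s|\le1/4$. Fix a $C^\infty$ function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[3,5]$ and vanishes outside $[2,6]$. Let $(N_j)_{j\ge1}$ be a sequence of positive integers in which every positive integer occurs infinitely often, and put

$$r_j=8^{-j},\qquad \delta_j=r_j^2/N_j.$$

Let $\rho_j$ be the convolution of $\mathrm d(\cdot,\Omega)$ with a fixed $C^\infty$ probability density supported in $r_j\mathcal B_X$. Then $\rho_j$ is smooth and $1$-Lipschitz, and $|\rho_j-\mathrm d(\cdot,\Omega)|\le r_j$. Define

$$f_\Omega(x)=x_2+\sum_{j=1}^\infty P_j(x),\qquad P_j(x)=\delta_j\,\chi\Big(\frac{\rho_j(x)}{r_j}\Big)\,\tau\Big(\frac{x_2-x_1/N_j}{\delta_j}\Big).$$

The support of $P_j$ lies in $\{x\mid r_j\le\mathrm d(x,\Omega)\le7r_j\}$, and these sets are pairwise disjoint. Since $|P_j|\le r_j^2$, the series converges uniformly and

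$$|f_\Omega(x)-x_2|\le\mathrm d(x,\Omega)^2,\quad\forall x. \tag{2.1}$$

We also have $\|\nabla P_j\|\le\|\chi'\|_\infty+2\|\tau'\|_\infty$. By disjointness of the supports, the same bound holds for the gradients of the partial sums, which gives the Lipschitz property. Outside $\Omega$ the series is locally finite, so $f_\Omega$ is smooth there. At points of $\Omega$, (2.1) shows that $f_\Omega$ is differentiable with gradient $(0,1)$. This proves part 1.

Replacing $\Omega$ by a set at Hausdorff distance $\eta$ changes $\rho_j$ by at most $\eta$, and hence $P_j$ by at most $\|\chi'\|_\infty r_j\eta$. This proves part 2.

For part 3 write $p=p_h$, $\gamma(t)=(t,p(t))$ and $F=f_\Omega+h$. Assume first that $\gamma(t)\in\Omega$ for small $|t|$. For $x$ near $0$ put $e=x_2-p(x_1)$. Then $\mathrm d(x,\Omega)\le|e|\le1/4$, and (2.1) gives

$$|F(x)-e|\le|f_\Omega(x)-x_2|+|h(x)-h(\gamma(x_1))|\le e^2+\frac{|e|}4\le\frac{|e|}2.$$

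In particular $F(\gamma(x_1))=0$. If $F(x)\notin C$, it follows that

$$\mathrm d(x,F^{-1}(C))\le|e|\le2|F(x)|=2\,\mathrm d(F(x),C).$$

So $F-C$ is subregular.

Conversely, let $F-C$ be subregular with constant $\kappa$. Choose an integer $N>2\kappa$. Choose $a>0$ such that on $[-a,a]^2$ the subregularity estimate holds and $h$ is $1/(4N)$-Lipschitz. Then $p$ is $1/(2N)$-Lipschitz on $[-a,a]$.

Suppose that $\gamma(\hat t)\notin\Omega$ for some $|\hat t|\le a/2$. Take $j$ with $N_j=N$ so large that $r_j<a/2$ and $5r_j<\mathrm d(\gamma(\hat t),\Omega)$. Then $\rho_j(\gamma(0))\le r_j$ and $\rho_j(\gamma(\hat t))>4r_j$. Hence $\rho_j(\gamma(t_0))=4r_j$ for some $t_0$ between $0$ and $\hat t$.

On the interval $[t_0,t_0+2r_j^2]$ the function $p(t)-t/N$ decreases by at least $r_j^2/N=\delta_j$. This interval therefore contains a point $t_1$ with

$$p(t_1)-t_1/N=m\delta_j\quad\text{for some }m\in\mathbb Z.$$

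The point $z=\gamma(t_1)$ lies in the interior of the square, and $\|z-\gamma(t_0)\|\le4r_j^2<r_j$. Thus $3r_j<\rho_j(z)<5r_j$. Near $z$ the cutoff in $P_j$ equals $1$, all other terms of the series vanish, and the argument of $\tau$ is close to $m$. Consequently

$$f_\Omega(x)=x_1/N+m\delta_j\quad\text{for all }x\text{ near }z.$$

It follows that $F(z)=p(t_1)+h(z)=0$ and that $F$ is Lipschitz near $z$ with constant $2/N<1/\kappa$. By Lemma 1.6, $F(x)\in C$ for all $x$ near $z$. But $F(z+(s,0))\ge s/N-s/(4N)>0$ for small $s>0$, a contradiction. □

To state the consequence for necessary conditions, let $\mathcal F$ be the Polish space of continuous functions $f:\mathbb R^2\to\mathbb R$ with $f(0)=0$, under locally uniform convergence. Put

$$\mathcal M=\{f\in\mathcal F\mid f-C\text{ is subregular}\}.$$

The $\mathcal H$-repairable constraints form the set $\mathcal M+\mathcal H$. An $\mathcal H$-invariant necessary condition is a set $\mathcal N\subset\mathcal F$ with $\mathcal M\subset\mathcal N=\mathcal N+\mathcal H$. Any condition obtained from inequalities between values of $f$ by countably many limits and quantifiers over countable sets defines a Borel set.

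A subset of a Polish space is *analytic* if it is a continuous image of a Borel subset of a Polish space. An analytic set is *complete* if every analytic subset of a zero-dimensional Polish space is a continuous preimage of it. Complete analytic sets are not Borel.

We use the following theorem of Hurewicz [10]; see [12, Section 27.B]. Let $\Xi=\{0,1\}^{\mathbb N}$, and let $\Xi_\infty$ be the set of sequences with infinitely many ones. In the space of nonempty compact sets $K\subset\Xi$ with the Hausdorff metric, the set

$$\{K\mid K\cap\Xi_\infty\ne\emptyset\} \tag{2.2}$$

is complete analytic. For another non-Borel property defined by quantifying over $C^1$ curves, see [14].

**Theorem 2.3.**

1. *The sets $\mathcal M+\mathcal H_1$ and $\mathcal M+\mathcal H_s$ are complete analytic in $\mathcal F$.*
2. *Every Borel set containing $\mathcal M+\mathcal H_1$ also contains a Lipschitz, everywhere differentiable function $f$ with $\nabla f(0)=(0,1)$ for which $f-C$ is not $\mathcal H_s$-repairable.*
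3. *Let $\mathcal H$ be $\mathcal H_1$ or $\mathcal H_s$. For every $\mathcal H$-invariant Borel necessary condition there is a strictly stronger $\mathcal H$-invariant Borel necessary condition.*

*Proof.* We first check analyticity. The set $\mathcal M$ is the union over $n\in\mathbb N$ of the sets

$$\{f\in\mathcal F\mid \mathrm d(x,f^{-1}(C))\le n\,\mathrm d(f(x),C)\ \text{ whenever }\|x\|\le1/n\}.$$

These sets are closed. Indeed, if $f_i\to f$, then points of $f_i^{-1}(C)$ nearest to a given $x$ form a bounded sequence, and its cluster points lie in $f^{-1}(C)$. Further,

$$\mathcal H_s=\bigcap_n\bigcup_m\{h\in\mathcal F\mid h\text{ is }\tfrac1n\text{-Lipschitz on }\tfrac1m\mathcal B_X\}$$

is Borel. The space $\mathcal H_1$ is Polish in the topology of locally uniform convergence of functions and gradients, and it embeds continuously in $\mathcal F$. Since addition is continuous, both sums are analytic.

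Next we construct a Cantor family of curves. For $k\ge1$ choose a $C^\infty$ function $b_k$ with support in $I_k=(2^{-k},2^{1-k})$ such that $0\le b_k\le12^{-k}$ and $\max|b_k'|=1$. For $\xi\in\Xi$ put

$$c(\xi)=\sum_{i=1}^\infty\frac{2\xi_i}{3^i},\qquad\theta_k(\xi)=\frac1{1+\xi_1+\dots+\xi_k},\qquad q_\xi(t)=c(\xi)t^2+\sum_{k=1}^\infty\theta_k(\xi)b_k(t).$$

The mapping $(\xi,t)\mapsto q_\xi(t)$ is continuous and has the following three properties.

(a) *For $t>0$ the mapping $\xi\mapsto q_\xi(t)$ is injective.* Since $c$ is injective, we need only consider $t\in I_k$ and sequences $\xi,\xi'$ with $\theta_k(\xi)\ne\theta_k(\xi')$. Such sequences differ in one of the first $k$ digits, so

$$|c(\xi)-c(\xi')|\,t^2>3^{-k}4^{-k}\ge|\theta_k(\xi)-\theta_k(\xi')|\,b_k(t).$$

(b) *If $\xi\in\Xi_\infty$, then $q_\xi$ is $C^1$ and $q_\xi(0)=q_\xi'(0)=0$.* Indeed, $\theta_k(\xi)\to0$ and the $b_k$ have disjoint supports, so the differentiated series converges uniformly.

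(c) *If $\xi\notin\Xi_\infty$, then the Lipschitz constant of $q_\xi$ on $(0,a)$ does not tend to $0$ as $a\downarrow0$.* Indeed, $\inf_k\theta_k(\xi)>0$, and $|q_\xi'|\ge\theta_k(\xi)-2^{2-k}$ at some point of $I_k$.

For a nonempty compact set $K\subset\Xi$ let

$$\Omega(K)=\{(t,q_\xi(t))\mid |t|\le1,\ \xi\in K\},\qquad f^K=f_{\Omega(K)}.$$

By uniform continuity of $q_\xi(t)$ on $\Xi\times[-1,1]$ and Theorem 2.2, the mapping $K\mapsto f^K$ is continuous. We claim that

$$K\cap\Xi_\infty\ne\emptyset\iff f^K\in\mathcal M+\mathcal H_1\iff f^K\in\mathcal M+\mathcal H_s. \tag{2.3}$$

If $\xi\in K\cap\Xi_\infty$, then $h(x)=-q_\xi(x_1)$ belongs to $\mathcal H_1$ by (b), and $p_h=q_\xi$. Theorem 2.2 yields $f^K+h\in\mathcal M$.

Conversely, let $f^K+h\in\mathcal M$ with $h\in\mathcal H_s$. By Theorem 2.2 and (a), for each $t$ in some interval $(0,a)$ there is a unique $\xi(t)\in K$ with $p_h(t)=q_{\xi(t)}(t)$. Uniqueness and compactness of $K$ imply that $\xi(\cdot)$ is continuous. As $\Xi$ is totally disconnected, $\xi(\cdot)$ has a constant value $\xi$. Thus $q_\xi=p_h$ on $(0,a)$. The Lipschitz constant of $p_h$ tends to $0$ near the origin, so (c) forces $\xi\in\Xi_\infty$. This proves (2.3).

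Part 1 follows from (2.3) and Hurewicz's theorem.

If $\mathcal N\supset\mathcal M+\mathcal H_1$ is Borel, then $\{K\mid f^K\in\mathcal N\}$ is a Borel set containing the non-Borel set (2.2). It therefore contains some $K$ disjoint from $\Xi_\infty$, and $f=f^K$ proves part 2.

Finally, let $\mathcal N$ be an $\mathcal H$-invariant Borel necessary condition. Then $\mathcal N\supset\mathcal M+\mathcal H_1$, so we can choose $f\in\mathcal N$ as in part 2. The coset $f+\mathcal H_s$ is Borel, $\mathcal H$-invariant and disjoint from $\mathcal M$. Hence $\mathcal N\setminus(f+\mathcal H_s)$ is the condition required in part 3. □

**Remark 2.4.**

1. In contrast, the functions $f$ with $f+\mathcal H_1\subset\mathcal M$ form a Borel set. Let $E_{n,m}$ consist of those $f$ for which there are $y^*\in\{\pm1\}$ and $(x,y)\in\operatorname{gph}(f-C)$ with $1/m\le\|x\|\le1/n$, $|y|\le\|x\|/n$ and
$$y^*(y'-y)\le\tfrac1n\big(\|x'-x\|+|y'-y|\big)$$
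for all $(x',y')\in\operatorname{gph}(f-C)$ at distance less than $1/m$ from $(x,y)$. The set $E_{n,m}$ is closed, because $(x,y,y^*)$ ranges over a compact set. By [6, Definition 2.1], the relation $(0,0)\in\operatorname{Cr}(f-C)(0,0)$ means $f\in\bigcap_n\bigcup_mE_{n,m}$. Now apply (1.3).

2. It is essential that no modulus of continuity is prescribed for $Dh$. The perturbations in $\mathcal H_1$ with globally Lipschitz derivative form a $\sigma$-compact subset of $\mathcal F$, so their sum with $\mathcal M$ is an $F_\sigma$ set.

3. The same complexity occurs for the fixed linear mapping $g(x)=(x,0)\in\mathbb R^3$ and a variable closed constraint set. Let $f\in\mathcal F$ be Lipschitz, and let $h=(\tilde h,h_3)$ be a perturbation of $g$ of class $\mathcal H$. The mapping $\Phi=\mathrm{id}+\tilde h$ has a Lipschitz local inverse, which is $C^1$ if $h$ is. Also, $\mathrm d(g(x)+h(x),\operatorname{epi}f)$ agrees with $(f(\Phi(x))-h_3(x))_+$ up to constant factors. After multiplication by a cutoff, $h_3\circ\Phi^{-1}$ is a scalar perturbation of class $\mathcal H$. Hence $g-\operatorname{epi}f$ is $\mathcal H$-repairable if and only if $f-\mathbb R_-$ is.

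**Example 2.5.** Let $\Omega=\{0\}$ and $G=f_\Omega-\mathbb R_-$. By Theorem 2.2, $G$ is not $\mathcal H_s$-repairable. It is nevertheless asymptotically subregular. By (2.1), condition (1.4) holds for small $x$ with $\kappa=1$, $x'=(x_1,\min\{x_2,0\})$ and $y'=\|x\|^2$.

## 3. First-order necessary conditions under convexity assumptions

We return to general Banach spaces and describe a class for which Proposition 1.5(1) has a converse.

**Definition 3.1.**

1. *$G$ is* approximately convex *if for every $\epsilon>0$ there is a neighborhood $W$ of $(0,0)$ such that, for all $z_0,z_1\in W\cap\operatorname{gph}G$ and $\lambda\in[0,1]$, some point of $\operatorname{gph}G$ lies within distance $\epsilon\lambda\|z_1-z_0\|$ of $(1-\lambda)z_0+\lambda z_1$.*
2. *$G$ is* solid *if there are $w\in Y$ and $M,t_0>0$ with*
$$t(w+2\mathcal B_Y)\subset G(tM\mathcal B_X),\quad\forall t\in(0,t_0]. \tag{3.1}$$

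The first property is the intrinsic approximate convexity of Ngai and Penot [16], applied to the graph. It is closely related to subsmoothness [1]. A multifunction $G(x)=[f(x),\infty)$ is always solid, with $w=2$. It is approximately convex if, for instance, $f$ is the composition of a continuous convex function with a $C^1$ mapping.

**Theorem 3.2.** *Let $G$ have closed graph and be approximately convex and solid.*

1. *$G$ is $\mathcal H_s$-repairable if and only if it is asymptotically subregular.*
2. *If $X$ has a Lipschitz $C^1$ bump function, these conditions are also equivalent to $\mathcal H_1$-repairability.*

*In both cases the perturbation can be taken in the form $h(x)=-\varphi(x)w$, with $w$ from (3.1) and a real function $\varphi\ge0$.*

*Proof.* In view of Proposition 1.5, we assume that $G$ is asymptotically subregular with constant $\kappa$ and construct $h$. We choose $\varphi$ so that it dominates the errors in (1.4). We then combine the convex combination argument of Robinson [17] with a Lyusternik–Graves iteration.

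Choose $\nu\in\mathbb N$ and a Lipschitz function $\beta:X\to[0,1]$ with $\beta(x)=0$ for $\|x\|\le2^{-\nu}$ and $\beta(x)=1$ for $\|x\|\ge1$. Under the assumption of part 2 we can take $\beta$ of class $C^1$, by composing a translated and rescaled bump function with a smooth real function.

There are $k_0$ and positive numbers $\epsilon_k\to0$, $k\ge k_0$, such that the requirement of Definition 1.4 holds with $\epsilon=\epsilon_k$ and $\delta=2^{1-k}$. Put

$$\varphi(x)=\sum_{k\ge k_0}\epsilon_k2^{1-k}\beta(2^kx),\qquad h(x)=-\varphi(x)w.$$

The $k$th term has Lipschitz constant $2\epsilon_k\operatorname{Lip}\beta$ and is locally constant outside the shell $2^{-k-\nu}\le\|x\|\le2^{-k}$. Each point belongs to at most $\nu+1$ shells. So the Lipschitz constants of the tails of the series tend to $0$, while every partial sum vanishes near the origin. Thus $h\in\mathcal H_s$. If $\beta$ is $C^1$, the differentiated series converges uniformly and $h\in\mathcal H_1$.

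If $2^{-k}\le\|x\|\le2^{1-k}$ with $k\ge k_0$, then $\varphi(x)\ge\epsilon_k\|x\|>0$. Hence for every $(x,y)\in\operatorname{gph}G$ with small $x\ne0$ there is $z'=(x',y')\in\operatorname{gph}G$ with

$$\|x'-x\|\le\kappa\|y\|+\varphi(x),\qquad\|y'\|\le\varphi(x). \tag{3.2}$$

Enlarge $M$ so that $M\ge\max\{\kappa,\|w\|+2\}$, and put $\Lambda=M^2+6M+2$. For $z=(x,y)$ write $e(z)=\|y-\varphi(x)w\|$. We claim that for every $z\in\operatorname{gph}G$ sufficiently close to the origin there is $z^+\in\operatorname{gph}G$ with

$$\|z^+-z\|\le2\Lambda e(z),\qquad e(z^+)\le\tfrac12e(z). \tag{3.3}$$

If $e(z)=0$ take $z^+=z$, and if $x=0$ take $z^+=(0,0)$. In the remaining case $s=\varphi(x)$ and $e=e(z)$ are positive, and $y=sw+ev$ with a unit vector $v$.

Let $W$ correspond to $\epsilon=1/(8\Lambda)$ in Definition 3.1, and fix $t\in(0,t_0]$ with $2Mt\,\mathcal B_{X\times Y}\subset W$. These choices do not depend on $z$. Take $z'$ from (3.2). For $z$ close to the origin we have $s\le t$ and $\|z'\|\le Mt$. The vector

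$$b=-\Big(1-\frac st\Big)\frac{y'}s-v$$

has norm at most $2$. By (3.1) there is $a\in tM\mathcal B_X$ with $\hat z=(a,t(w+b))\in\operatorname{gph}G$, and $\|\hat z\|\le2Mt$. We have

$$\Big(1-\frac st\Big)z'+\frac st\,\hat z=\Big(x'+\frac st(a-x'),\ s(w-v)\Big).$$

Since $\|\hat z-z'\|\le3Mt$, approximate convexity provides $z''=(x'',y'')\in\operatorname{gph}G$ within distance $3M\epsilon s$ of this point. Using (3.2), $\|y\|\le M(e+s)$ and $\|s(w-v)-y\|=e+s$, we obtain

$$\|z''-z\|\le\big(M^2(e+s)+s\big)+3Ms+(e+s)+3M\epsilon s\le\Lambda(e+s).$$

In particular, $z$ and $z''$ belong to $W$ when $z$ is close to the origin.

Put $\mu=e/(e+s)$, so that $(1-\mu)y+\mu s(w-v)=sw$. A second application of approximate convexity gives $z^+=(x^+,y^+)\in\operatorname{gph}G$ within distance $\epsilon\Lambda e$ of $(1-\mu)z+\mu z''$. Then $\|z^+-z\|\le2\Lambda e$ and

$$\|y^+-sw\|\le\epsilon\Lambda e+3M\epsilon\mu s\le2\epsilon\Lambda e=\frac e4.$$

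As $h$ is $\epsilon$-Lipschitz near $0$, we also have $\|\varphi(x^+)w-sw\|\le2\epsilon\Lambda e=e/4$. This proves (3.3).

Let (3.3) be available on $\rho\mathcal B_{X\times Y}\cap\operatorname{gph}G$, and put $S=(G+h)^{-1}(0)$. If $z=(x,y)\in\operatorname{gph}G$ satisfies $\|z\|+4\Lambda e(z)\le\rho$, we can iterate (3.3) without leaving this ball. Since the graph is closed, the iterates converge to a point of $\operatorname{gph}G$ at which $e(\cdot)$ vanishes. Therefore

$$\mathrm d(x,S)\le4\Lambda e(z)=4\Lambda\|y+h(x)\|. \tag{3.4}$$

For small $x$ this covers all $y\in G(x)$ with $e(z)\le\|x\|$. For the other $y\in G(x)$, (3.4) follows from $0\in S$. Taking the infimum over $y$ shows that $G+h$ is subregular. □

When $X$ is finite dimensional, the criterion can be read off from the contingent derivative in the following two cases.

**Proposition 3.3.** *Let $X$ be finite dimensional. Assume either that $\operatorname{gph}G$ is convex, or that $Y$ is finite dimensional and $G$ is approximately convex. Then $G$ is asymptotically subregular if and only if $CG$ is subregular.*

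*Proof.* One implication is Proposition 1.5(2). For the other we first show that

$$\mathrm d(t\zeta,\operatorname{gph}G)=o(t)\quad(t\downarrow0),\qquad\forall\zeta\in\operatorname{gph}CG. \tag{3.5}$$

Given $\epsilon>0$, take $W$ as in Definition 3.1. Choose $s>0$ and $\zeta'$ with $\|\zeta'-\zeta\|\le\epsilon$ and $s\zeta'\in W\cap\operatorname{gph}G$. Approximate convexity, applied to $0$ and $s\zeta'$, gives $\mathrm d(t\zeta',\operatorname{gph}G)\le\epsilon t\|\zeta'\|$ for $0<t\le s$. This implies (3.5).

Let $CG$ be subregular with constant $\kappa$. By homogeneity the estimate is global. Let $Z$ be the closed cone $(CG)^{-1}(0)$.

If Definition 1.4 fails with this $\kappa$, there are $\epsilon>0$ and points $t_k(u_k,v_k)\in\operatorname{gph}G$, with $t_k\downarrow0$ and $\|u_k\|=1$, for which (1.4) has no solution. In particular $(0,0)$ is not a solution, so $\kappa\|v_k\|<1$. Passing to a subsequence, we may assume that $u_k\to u$ and

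$$\mathrm d(u,Z)\le\kappa\|v_k\|+o(1).$$

In the convex case this inequality follows from $v_k\in CG(u_k)$. In the other case it follows by arranging that $v_k\to v\in CG(u)$.

Let $u'\in Z$ be nearest to $u$. By (3.5) the graph of $G$ contains points $t_k(u',0)+o(t_k)$. These solve (1.4) for large $k$, a contradiction. □

**Corollary 3.4.** *Let $G$ have closed convex graph. Assume that the range of $G$ has nonempty interior in its closed linear hull $E$; this is automatic if $Y$ is finite dimensional. Then statements 1 and 2 of Theorem 3.2 hold for $G$. If in addition $X$ is finite dimensional, the following are equivalent:*

1. *$G$ is $\mathcal H_1$-repairable.*
2. *$G$ is $\mathcal H_s$-repairable.*
3. *$CG$ is subregular.*

*Proof.* Let $w_0\in G(a)$ be an interior point of the range relative to $E$. By the Robinson–Ursescu theorem [18, Theorem 1] there is $\rho>0$ with $w_0+2\rho\mathcal B_E\subset G(a+\mathcal B_X)$. Taking convex combinations with $(0,0)$ shows that $G:X\rightrightarrows E$ satisfies (3.1) with $w=w_0/\rho$, $M=(\|a\|+1)/\rho$ and $t_0=\rho$.

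If $G$ is asymptotically subregular, Theorem 3.2 therefore supplies a repairing perturbation with values in $E$. The converse, for perturbations with values in $Y$, is Proposition 1.5. The last assertion follows from Proposition 3.3. □

**Corollary 3.5.** *Let $A:\mathbb R^n\to\mathbb R^m$ be linear. Let $C\subset\mathbb R^m$ be closed and convex with $0\in C$, and let $T$ be the tangent cone to $C$ at $0$. There is a $C^1$ mapping $g$ with $g(0)=0$ and $Dg(0)=A$ such that $g-C$ is subregular if and only if, for some $\kappa>0$,*

$$\mathrm d(u,A^{-1}T)\le\kappa\,\mathrm d(Au,T),\quad\forall u\in\mathbb R^n.$$

*Proof.* Apply Corollary 3.4 to $G(x)=Ax-C$, for which $CG(u)=Au-T$. □

By [6, Theorem 2.2, Propositions 2.7 and 3.4], all such $g$ give a subregular system exactly when $0\in\operatorname{int}(A\mathbb R^n-C)$ or $A^{-1}T=\{0\}$. Together, the two results determine for every such pair $(A,C)$ whether subregularity is forced, excluded, or left open by the first derivative.

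We now show that the three assumptions in Theorem 3.2 are needed. Example 2.5 does this for approximate convexity. The bump function marks another difference from [6, Theorem 2.2], where the $C^1$ perturbation that destroys subregularity is constructed on an arbitrary Banach space.

**Proposition 3.6.** *On every Banach space $X$, the multifunction $G(x)=[\|x\|^2,\infty)$ has closed convex graph and is solid and asymptotically subregular. It is $\mathcal H_1$-repairable if and only if $X$ has a Lipschitz $C^1$ bump function.*

*Proof.* For the first assertion take $(x',y')=(x,\|x\|^2)$ in (1.4). If a bump function exists, Theorem 3.2 applies.

Conversely, let $G+h$ be subregular with $h\in\mathcal H_1$. The residual $(\|x\|^2+h(x))_+$ has arbitrarily small Lipschitz constant near $0$. By Lemma 1.6 there is $\delta>0$ such that $h(x)\le-\|x\|^2$ on $\delta\mathcal B_X$, and we may assume that $Dh$ is bounded there.

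Take $\psi\in C^1(\mathbb R)$ with $\psi(0)=1$ and support in $(-\delta^2/4,\delta^2/4)$. The function $\psi\circ h$ vanishes for $\delta/2\le\|x\|\le\delta$. Its restriction to $\delta\mathcal B_X$, extended by zero, is a Lipschitz $C^1$ bump function. □

The next example shows that in infinite dimensions asymptotic subregularity cannot be replaced by subregularity of $CG$.

**Example 3.7.** Let $X=\ell_2$ with unit vectors $e_j$, let $(N_j)$ be as in the proof of Theorem 2.2, and put

$$G(x)=[f(x),\infty),\qquad f(x)=\sup_j\frac{(x_j-1/j)_+}{N_j}.$$

The function $f$ is convex and $1$-Lipschitz. For each $u\in\ell_2$ we have $f(tu)/t\to0$ as $t\downarrow0$, because $u_j\to0$. Hence $CG(u)=[0,\infty)$ for all $u$, and $CG$ is subregular.

Given $\kappa$, take an integer $N>2\kappa$ and $\epsilon=1/(8N)$. For the infinitely many $j$ with $N_j=N$ consider $x=(2/j)e_j$ and $y=f(x)=1/(jN)$. The second inequality in (1.4) forces $x_j'\le5/(4j)$, and so $\|x'-x\|\ge3/(4j)$. The first gives $\|x'-x\|<3/(4j)$. Thus $G$ is not asymptotically subregular, and hence not $\mathcal H_s$-repairable.

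Finally, solidity cannot be omitted even when the graph is convex. We do not know whether it can be omitted for convex multifunctions between Hilbert spaces.

**Example 3.8.** Let $X=c_0$, and let $\pi:\ell_1\to c_0$ be a linear mapping that takes the open unit ball onto the open unit ball. Let $Y$ be the $\ell_1$-sum of countably many copies of $\ell_1$, and put

$$G(x)=\{(y_n)\in Y\mid\|2^n\pi y_n-x\|\le1/n\ \text{ for all }n\ge1\}.$$

The graph is closed and convex, and

$$\mathrm d(y,G(x))=\sum_n\Big(\|\pi y_n-2^{-n}x\|-\frac{2^{-n}}n\Big)_+. \tag{3.6}$$

In particular $\mathrm d(0,G(x))=o(\|x\|)$, so (1.4) can be satisfied with $x'=x$. Thus $G$ is asymptotically subregular.

Suppose that $G+h$ is subregular for some $h=(h_n)\in\mathcal H_s$, and insert $y=-h(x)$ in (3.6). For every $m$, the first $m$ terms vanish near $0$. The sum of the others has Lipschitz constant at most $2^{-m}$ plus that of $h$. By Lemma 1.6 the whole sum vanishes on a ball $\delta\mathcal B_X$, on which we may assume $h$ to be Lipschitz. Fix $n\ge2/\delta$. Then $u=-2^nh_n:\delta\mathcal B_X\to\ell_1$ is Lipschitz with some constant $L$, and

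$$\|\pi u(x)-x\|\le\delta/2,\quad\forall x\in\delta\mathcal B_X.$$

We linearize $u$ by averaging, in the spirit of [15]. For $i\le m$, subtract the mean of $u$ over the face $x_i=-\delta$ of the cube $[-\delta,\delta]^m\subset c_0$ from its mean over the face $x_i=\delta$. Let $v_i$ be this difference divided by $2\delta$. Then $\|\pi v_i-e_i\|\le1/2$, and hence $\|v_i\|\ge1/2$.

For $y^*\in\mathcal B_{\ell_\infty}$, the number $\langle y^*,v_i\rangle$ is the mean of $\partial_i\langle y^*,u\rangle$ over the cube. By Rademacher's theorem, $\sum_i|\partial_i\langle y^*,u\rangle|\le L$ almost everywhere. Hence $\|\sum_i\pm v_i\|\le L$ for all choices of signs. Averaging over the signs, and using Khintchine's inequality in each coordinate followed by Minkowski's inequality, we obtain

$$L\ge\frac1{\sqrt2}\Big(\sum_{i=1}^m\|v_i\|^2\Big)^{1/2}\ge\sqrt{m/8}.$$

This is impossible for large $m$, so $G$ is not $\mathcal H_s$-repairable.
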